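\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Lam}{\Lambda}
\newcommand{\Lopt}[1]{\Lambda^{*}_{#1}}
\newcommand{\dout}{d^{+}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\oct}{\operatorname{oct}}

\title{Approximating the Best Order for Adaptive Triangle Listing:\\ Pairs of Orientations and 2CNF Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The work of the adaptive triangle lister is the sum, over all edges, of the smaller forward degree of the two endpoints under a vertex order. Mirsohi, Gorgi and Hajihashemi showed that minimizing the work is at least as hard as Min UnCut, and asked for approximation algorithms. We show that the minimum work equals the least inner product of the out-degree vectors of two orientations. This turns the problem, without loss, into an instance of Min 2CNF Deletion and gives a randomized polynomial-time $O(\sqrt{\log n})$ approximation on all graphs. A sparse version of the formula gives a randomized $O(\log^5 n)$ approximation in almost-linear time. With high probability, all triangles of a graph with $n$ vertices and $m$ edges can therefore be listed in time $O(n+m^{1+o(1)}+\Lam^*\log^5 n)$, ordering included, where $\Lam^*$ is the work of the best order. Conversely, for every fixed $\kappa\ge2$, approximating the work on $\kappa$-degenerate graphs is equivalent to approximating Odd Cycle Transversal on general graphs, up to a constant factor and a polynomial change in size. Using the recent hardness theorem for Min UnCut, we also show that constant-factor approximation is NP-hard at maximum degree three, and on general graphs even with an additive error of $m^{3/2-\varepsilon}$.
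\end{abstract}

\section{Introduction}
Clustering coefficients, motif counts and many other network statistics are computed from the triangles of a graph. The standard exact method orders the vertices and looks for the third vertex of each triangle among the later neighbors of the first two \cite{chiba,yu}. A poor order can cost a polynomial factor. For example, take vertices $u_1,\dots,u_k,v_1,\dots,v_k$ and join $u_i$ to $v_j$ when $i+j>k$. The lister defined below makes $\Theta(k^3)$ tests under ascending degree, and none if the $u_i$ come first. We ask how closely the best order can be approached, and whether this can be done fast enough to reduce the total time.

\paragraph{Problem.} Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $m$ edges and degrees $d(v)$. Given an order $\pi$ of $V$, let the \emph{forward degree} $\dout_\pi(v)$ count the neighbors that follow $v$. For every edge, the adaptive lister of Yu et al.\ \cite{yu} scans the later neighbors of whichever endpoint has fewer. It runs in time $\Theta(n+m+\Lam(\pi))$, where
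\begin{equation}\label{eq:work}
\Lam(\pi)=\sum_{uv\in E}\min\{\dout_\pi(u),\dout_\pi(v)\}
\end{equation}
is the \emph{work}. Put $\Lopt G=\min_\pi\Lam(\pi)$. An $\alpha$ approximation returns an order with $\Lam(\pi)\le\alpha\Lopt G$. ``With high probability'' means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance.

\paragraph{Prior work and open questions.} Mirsohi, Gorgi and Hajihashemi \cite{mgh} observed that \eqref{eq:work} is concave in the forward degrees. Their rounding theorem \cite[Theorem~2]{mgh} converts any fractional orientation into an order of no greater work. It does not compare the result with the optimum, and its iteration can stop at positive work on a graph with $\Lopt G=0$. Their complexity theorem \cite[Theorem~6]{mgh} reduces Min UnCut to the ordering problem. It yields APX-hardness at maximum degree three and, without a degree bound, excludes every constant ratio under the Unique Games Conjecture. By a recent theorem of OpenAI \cite{openai}, the last conclusion needs only $\mathsf P\ne\mathsf{NP}$. Approximation algorithms are the first open question of \cite{mgh}, with the $O(\sqrt{\log n})$ ratio for Min UnCut as the benchmark. We know of no earlier polylogarithmic ratio.

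\paragraph{Our results.} We answer this question by letting a second orientation choose the endpoint that attains each minimum in \eqref{eq:work}. The two orientations then play symmetric roles, and neither has to be acyclic. The contributions are as follows.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item \textbf{Approximation.} The ordering problem reduces exactly to Min 2CNF Deletion. On all graphs it has a randomized polynomial-time $O(\sqrt{\log n})$ approximation and an exact algorithm with running time $2.3146^{\Lopt G}n^{O(1)}$ (Theorem~\ref{thm:approx}).
\item \textbf{Almost-linear time.} A randomized $O(\log^5n)$ approximation runs in time $O(n+m^{1+o(1)})$. With high probability, ordering and listing together take time $O(n+m^{1+o(1)}+\Lopt G\log^5n)$ (Theorem~\ref{thm:fast}).
\item \textbf{Equivalence on sparse graphs.} For fixed $\kappa\ge2$, the problem on $\kappa$-degenerate graphs has the same approximability as Odd Cycle Transversal, up to a constant factor and a polynomial change in size. A ratio of $o(\sqrt{\log n})$ would therefore improve the best known ratio for that problem (Theorem~\ref{thm:oct}).
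\item \textbf{Stronger hardness.} Given \cite{openai}, every constant ratio is NP-hard on triangle-free graphs of maximum degree three. Without the degree bound it stays NP-hard when an additive error of $m^{3/2-\varepsilon}$ is allowed, so the hardness extends to the lister's total running time (Theorem~\ref{thm:hard}).
\end{enumerate}
The main text states the results and explains the arguments. Complete proofs are in Appendices~\ref{app:pairs}--\ref{app:complexity}.

\section{Related Work}
\paragraph{Ordered listing.} Chiba and Nishizeki \cite{chiba} bound the listing time by $m$ times the arboricity. L\'ecuyer et al.\ \cite{lecuyer} optimize orders for two non-adaptive costs, one of which is $C^{+-}=\sum_v\dout_\pi(v)(d(v)-\dout_\pi(v))$. The closest precedent for Theorem~\ref{thm:approx} is an $O(\sqrt{\log n})$ approximation for $C^{+-}$ through Min UnCut. As reported in \cite{mgh}, it appears in \cite[\S5.3.3]{thesis} and is credited to Makarychev. That guarantee does not transfer to $\Lam$, because the optima can be polynomially far apart. On $K_k$ with $k^2$ leaves at every vertex, every order has $C^{+-}=\Omega(k^4)$, whereas placing the leaves first gives $\Lam=O(k^3)$. Bal \cite{bal} expresses the least number of directed two-edge paths in an orientation through a signed line graph, and shows that on cubic graphs it is twice the odd cycle transversal number. The graph in Theorem~\ref{thm:oct}b is a version of this line graph with deletable, weighted vertices. Listers based on matrix multiplication \cite{bjorklund,rectangular} lie outside the order model, and our lower bounds do not apply to them.

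\paragraph{Deletion problems.} In Min 2CNF Deletion, the \emph{cost} of an assignment is the total weight of the clauses it falsifies, and $\opt(\Phi)$ is the least cost for the formula $\Phi$. Min UnCut and Odd Cycle Transversal ask for the fewest edges, $\beta(H)$, and the fewest vertices, $\oct(H)$, whose removal makes $H$ bipartite. Agarwal et al.\ \cite[Theorem~3.1]{acmm} give a randomized polynomial-time $O(\sqrt{\log N})$ approximation for Min 2CNF Deletion on $N$ variables. To our knowledge, their work gives the best published ratio for all three problems. Lokshtanov et al.\ \cite{lokshtanov} decide $\opt(\Phi)\le k$ for unit weights in time $2.3146^k|\Phi|^{O(1)}$.

\paragraph{Cut-matching games.} Our fast algorithm uses the game of Khandekar, Rao and Vazirani \cite{krv} with several of its known refinements. These are flows in both directions \cite{louis}, continuing after a cut is found \cite{rst,fll}, completing a partial matching by artificial edges \cite{bps}, and sources and sinks that are negations of each other \cite{soma}. Lemma~\ref{lem:flows} combines these ideas in the form we need.

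\section{The Work as a Bilinear Form}\label{sec:pairs}
We write $X,Y$ for orientations of $G$, possibly with directed cycles, and $x,y$ for their out-degree vectors. For $a\in\mathbb R^V$, the order $\pi_a$ lists $V$ by nondecreasing $a_v$, with ties broken by a fixed rule.

\subsection{Pairs of orientations}
\begin{proposition}[Bilinear form]\label{prop:pairs}
Every pair of orientations satisfies $\Lam(\pi_y)\le\ip xy$. Every order $\pi$ yields, by one sort, a pair with $\ip xy=\Lam(\pi)$. Hence
\[
\Lopt G=\min_{X,Y}\ \sum_{v\in V}x_vy_v .
\]
\end{proposition}
The sort is the tangent step of \cite{mgh}. The additional observation is that the supergradient used in that step can itself be taken to be an out-degree vector. We may therefore optimize it together with the order.

\subsection{An exact formula}
Encode the two orientations by two Boolean variables per edge. For $e=uv$, the literal $X_{e,v}$ says that $e$ leaves $v$ in $X$, so $X_{e,u}=\neg X_{e,v}$. Define $Y_{e,v}$ in the same way. With $E_v$ the set of edges at $v$, let
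\begin{equation}\label{eq:formula}
\Phi_G=\bigwedge_{v\in V}\ \bigwedge_{(e,f)\in E_v\times E_v}\bigl(\neg X_{e,v}\vee\neg Y_{f,v}\bigr),
\end{equation}
with unit weights. Pairs with $e=f$ are included.

\begin{theorem}[Approximation]\label{thm:approx}
For every graph $G$ we have $\opt(\Phi_G)=\Lopt G$, and an assignment of cost $k$ is converted in $O(n+m)$ time into an order of work at most $k$. Consequently:

(a) A randomized polynomial-time algorithm finds, with high probability, an order with $\Lam(\pi)=O(\sqrt{\log n})\,\Lopt G$.

(b) An optimal order can be found in time $2.3146^{\Lopt G}n^{O(1)}$.
\end{theorem}
The reason is that an assignment falsifies exactly $x_vy_v$ of the clauses at $v$ (Appendix~\ref{app:pairs}).

\section{Ordering in Almost-Linear Time}\label{sec:fast}
The formula \eqref{eq:formula} has $\sum_vd(v)^2$ clauses, so writing it down already costs as much as naive listing. The next theorem trades a larger ratio for a much smaller running time.

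\begin{theorem}[Fast ordering and listing]\label{thm:fast}
There is a randomized algorithm that runs in time $O(n+m^{1+o(1)})$ on every graph and, with high probability, returns an order with $\Lam(\pi)=O(\log^5n)\,\Lopt G$. Followed by the adaptive lister, it always lists every triangle exactly once, and with high probability the total time is
\[
O\bigl(n+m^{1+o(1)}+\Lopt G\log^5n\bigr).
\]
\end{theorem}

The algorithm samples a sparse formula, solves it approximately by maximum flows, and sorts once.

\subsection{A sparse formula}
\begin{lemma}[Sparse formula]\label{lem:sparse}
Let $G$ have $n\ge3$ vertices, none isolated, and put $K=\lceil512\ln n\rceil$ and $L=1+\lfloor\log_2n\rfloor$. In $O(m\log^2n)$ time one can sample a 2CNF formula $\widetilde\Phi$ with $O(m\log^2n)$ variables and clauses and positive integer weights $n^{O(1)}$, whose variables include those of $\Phi_G$, such that:

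(a) with probability at least $9/10$, every assignment costs at least $K\ip xy/16$, where $X,Y$ are the orientations it encodes;

(b) $\mathbb E\opt(\widetilde\Phi)\le4KL^2\Lopt G$.
\end{lemma}

\emph{Proof idea.} Sampling the clauses of $\Phi_G$ would overlook small products $x_vy_v$. We instead test each pair of scales $s,t$ separately. An auxiliary variable records whether a random group of about $d(v)/s$ edges contains an edge that leaves $v$ in $X$. If $x_v\ge s$, many such variables are forced to be true. Clauses pair them with the corresponding variables for $Y$ at scale $t$. At these scales only $n^{s+t}$ pairs of edge sets have to be checked, so $O((s+t)\log n)$ clauses suffice.

\subsection{Solving it by flows}
\begin{lemma}[Deletion by flows]\label{lem:flows}
Let $\Phi$ be a 2CNF formula with at most $M\ge2$ variables and clauses and positive integer weights $M^{O(1)}$. A randomized algorithm with running time $M^{1+o(1)}$ returns an assignment whose cost is $O(\log^3M)\opt(\Phi)$ with probability at least $15/16$.
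\end{lemma}

\emph{Proof idea.} In the implication digraph we must separate each variable from its negation. One cut-matching game of $O(\log^2M)$ rounds separates a constant fraction of the remaining variables. Otherwise its matchings would average the sign vector of an optimal assignment almost to zero, although each of them barely changes that vector. After $O(\log M)$ games no variable remains (Appendix~\ref{app:fast}).

\section{Limits of Approximation}\label{sec:limits}
The reduction of \cite{mgh} uses the graph $S_2(H)$ obtained by subdividing every edge of $H$ twice. It is triangle-free. By \cite[Theorem~6]{mgh}, $\Lopt{S_2(H)}=\beta(H)$, and an order of $S_2(H)$ of work $k$ gives, in linear time, a cut of $H$ with at most $k$ uncut edges.

\subsection{Bounded degeneracy}
The work can also express vertex deletion. Recall that a graph is \emph{$\kappa$-degenerate} if some order has all forward degrees at most $\kappa$.

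\begin{theorem}[Equivalence with Odd Cycle Transversal]\label{thm:oct}
(a) From a graph $H$ on $N$ vertices and an integer $D\ge2$ one can build, in time polynomial in $N$ and $D$, a triangle-free $2$-degenerate graph $G$ with
\[
(D-1)\oct(H)\le\Lopt G\le(D+N^2)\oct(H).
\]
Every order $\pi$ of $G$ gives, in polynomial time, an odd cycle transversal of $H$ of size at most $\Lam(\pi)/(D-1)$.

(b) From a $\kappa$-degenerate graph $G$ one can build, in polynomial time, a graph $\widehat G$ with
\[
\Lopt G\le\oct(\widehat G)\le(2\kappa+1)\Lopt G.
\]
Every odd cycle transversal $Z$ of $\widehat G$ gives, in polynomial time, an order of $G$ of work at most $|Z|$.
\end{theorem}

With $D=N^3+1$, part (a) transfers approximation ratios with a loss of at most $1+2/N$. Part (b) transfers them back with a loss of $2\kappa+1$.

\emph{Proof idea.} The vertices with $x_vy_v>0$ form an odd cycle transversal. Attaching $D$ leaves to every vertex makes each of them cost about $D$, which gives (a). For (b), call an edge deleted if $X$ and $Y$ agree on it. On the other edges $Y$ reverses $X$, and the cost counts directed two-edge paths, which are violated parity constraints. Bounded degeneracy allows us to give each deletion a fixed price.

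\subsection{Bounded degree and total running time}
On $S_2(H)$ every order has work $O(m)$, so the lister takes linear time whichever order is used. To obtain hardness for the running time we scale the instance. Let $G[k]$ replace each vertex by $k$ nonadjacent twins and each edge by a copy of $K_{k,k}$.

\begin{proposition}[Exact scaling]\label{prop:blow}
For every $G$ and $k\ge1$ we have $\Lopt{G[k]}=k^3\Lopt G$. An order of $G[k]$ of work $w$ gives, in time polynomial in $n$ and $k$, an order of $G$ of work at most $w/k^3$.
\end{proposition}

The next theorem rests on the preprint \cite[Theorem~1.1]{openai}, by which approximating $\beta$ on simple unweighted graphs within any fixed factor is NP-hard. None of our other results uses it.

\begin{theorem}[Hardness]\label{thm:hard}
Fix $C\ge1$ and $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no deterministic polynomial-time algorithm always returns an order with

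(a) $\Lam(\pi)\le C\Lopt G$ on triangle-free graphs of maximum degree three; or

(b) $\Lam(\pi)\le C\Lopt G+Cm^{3/2-\varepsilon}$ on triangle-free graphs.

In particular, $n+m+\Lam(\pi)$ cannot then be minimized within a constant factor.
\end{theorem}

The exponent in (b) is sharp. Ascending degree has forward degrees at most $\sqrt{2m}$, and hence work at most $\sqrt2\,m^{3/2}$.

\section{Conclusion}
Writing the work as a product of two out-degree vectors places the ordering problem inside Min 2CNF Deletion. This gives an $O(\sqrt{\log n})$ approximation and, after sparsification, a lister whose total time is bounded in terms of the best order of its input.

\paragraph{Limitations.} The bounds are asymptotic and we report no experiments. Theorem~\ref{thm:fast} relies on almost-linear maximum flow and is not intended as a practical method. We do not prove that $\sqrt{\log n}$ is the optimal ratio, only that a better one would carry over to Odd Cycle Transversal.

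\paragraph{Future directions.} It remains open whether the equivalence in Theorem~\ref{thm:oct} holds with a factor independent of the degeneracy, how far the exponent $5$ in Theorem~\ref{thm:fast} can be lowered, and whether orders for listing larger cliques have similar guarantees.

\appendix
\section{Proofs for the Bilinear Form}\label{app:pairs}

\paragraph{Proposition~\ref{prop:pairs}.}
Put $F_0(a)=\sum_{uv\in E}\min(a_u,a_v)$, so that $\Lam(\pi)=F_0(\dout_\pi)$. If $x$ is the out-degree vector of an orientation, then $\ip ax$ adds up the value of $a$ at the tail of each edge. Under $\pi_a$ every tail attains the minimum on its edge. Thus, for all $a\in\mathbb R^V$,
\begin{equation}\label{eq:sort}
\ip a{\dout_{\pi_a}}=F_0(a)\le\ip ax .
\end{equation}
Given $X$ and $Y$, let $z=\dout_{\pi_y}$. Three applications of \eqref{eq:sort} give
\[
\Lam(\pi_y)=F_0(z)\le\ip zy=F_0(y)\le\ip yx .
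\]
Given $\pi$, take $x=\dout_\pi$ and $y=\dout_{\pi_x}$. Then $\ip xy=F_0(x)=\Lam(\pi)$. \qed

\paragraph{Theorem~\ref{thm:approx}.}
Assignments correspond bijectively to pairs $(X,Y)$. The clause indexed by $(v,e,f)$ is false exactly when $e$ leaves $v$ in $X$ and $f$ leaves $v$ in $Y$. The cost is therefore $\ip xy$, and Proposition~\ref{prop:pairs} gives both the identity and the conversion. The entries of $y$ are integers below $n$, so $\pi_y$ is found by counting sort.

The formula has $2m\le n^2$ variables and at most $n^3$ clauses. For (a), run the algorithm of \cite{acmm} $O(\log n)$ times and keep the best assignment. For (b), run the algorithm of \cite{lokshtanov} for $k=0,1,\dots$ to find $\opt(\Phi_G)$. Then repeatedly delete a clause whose removal lowers the optimum, and solve the satisfiable formula that remains. \qed

\section{The Sparse Formula and the Flow Algorithm}\label{app:fast}

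\paragraph{Lemma~\ref{lem:sparse}.}
\emph{Construction.} Fix a vertex $v$ of degree $d$. Its \emph{scales} are the powers of two in $[1,d]$, and there are at most $L$ of them. For each scale $s$ and each $0\le i<Ks$, form sets $I_{s,i},J_{s,i}\subseteq E_v$, each from $\lceil d/s\rceil$ uniform samples with replacement. All samples are independent. If $I$ is one of these sets at scale $s$ and $A\subseteq E_v$ is fixed, then
\begin{equation}\label{eq:hit}
\Pr[I\cap A\ne\emptyset]\le\frac{2|A|}s,\qquad\text{and}\qquad
\Pr[I\cap A\ne\emptyset]\ge1-\mathrm e^{-1}>\frac58\quad\text{if }|A|=s .
\end{equation}
Introduce variables $a_{s,i}$ and $b_{s,i}$, private to $v$. The \emph{heavy} clauses are $\neg X_{e,v}\vee a_{s,i}$ for $e\in I_{s,i}$ and $\neg Y_{e,v}\vee b_{s,i}$ for $e\in J_{s,i}$. For each ordered pair of scales $(s,t)$, the \emph{light} clauses are
\[
\neg a_{s,\,j\bmod Ks}\ \vee\ \neg b_{t,\,j\bmod Kt}\qquad(0\le j<K\max\{s,t\}),
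\]
each of weight $\min\{s,t\}$. Their total weight is $Kst$. Every heavy clause receives the total weight of all light clauses at all vertices, which is $n^{O(1)}$. There are $O(KLd)$ variables and clauses at $v$, as required.

Given $(X,Y)$, make an auxiliary variable true exactly when a heavy clause forces it, and let $c(X,Y)$ be the cost of this assignment. Every assignment that encodes $(X,Y)$ costs at least $c(X,Y)$. Indeed, either it falsifies a heavy clause, or it makes all forced variables true and so falsifies every light clause counted in $c(X,Y)$.

\emph{Part (b).} Fix an optimal pair. By \eqref{eq:hit} and independence, a light clause at $v$ with scales $(s,t)$ is counted in $c(X,Y)$ with probability at most $4x_vy_v/(st)$. Summing the weights over scales and vertices gives $\mathbb E\,c(X,Y)\le4KL^2\ip xy=4KL^2\Lopt G$.

\emph{Part (a).} Call $(v,s,t)$ \emph{good} if, for all $A,B\subseteq E_v$ with $|A|=s$ and $|B|=t$, at least a quarter of its light clauses have an $I$-set that meets $A$ and a $J$-set that meets $B$. By symmetry assume $s\le t$. By Hoeffding's inequality, among $r$ independent trials with success probability at least $5/8$, fewer than $r/2$ succeed with probability at most $\mathrm e^{-r/32}$.

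Except with probability $n^s\mathrm e^{-Ks/32}\le n^{-15}$, every $A$ therefore meets at least half of the sets $I_{s,i}$. Condition on a choice of these sets for which this holds. Each residue modulo $Ks$ occurs equally often among $0\le j<Kt$, so for every $A$ at least $Kt/2$ clauses have an $I$-set that meets $A$. Their $J$-sets have distinct indices and are independent. Except with probability $n^{2t}\mathrm e^{-Kt/64}\le n^{-6}$, at least half of these $J$-sets meet $B$, simultaneously for all $A$ and $B$. There are at most $n^3$ triples, so all are good with probability at least $1-2n^{-3}\ge9/10$.

Suppose that they are, and take any $(X,Y)$ and any $v$ with $x_vy_v>0$. Let $s$ and $t$ be the largest powers of two not exceeding $x_v$ and $y_v$. Choose as $A$ any $s$ edges that leave $v$ in $X$, and as $B$ any $t$ edges that leave $v$ in $Y$. The clauses at $v$ then contribute at least $Kst/4\ge Kx_vy_v/16$ to $c(X,Y)$. \qed

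\paragraph{Lemma~\ref{lem:flows}.}
Let the variables be $z_1,\dots,z_N$. The \emph{implication digraph} $\Gamma$ has the literals as nodes. A clause $p\vee q$ of weight $w$ contributes arcs $\neg p\to q$ and $\neg q\to p$ of capacity $w$. Under any assignment, the arcs from true to false literals have total capacity twice the cost.

A 2CNF formula is satisfiable exactly when no strong component contains a variable and its negation, and a satisfying assignment is then found in linear time \cite{apt}. We may thus assume $\opt(\Phi)\ge1$. Say that an arc set $C$ \emph{separates} $i$ if $z_i$ and $\neg z_i$ lie in different strong components of $\Gamma-C$. If $C$ separates every index, dropping the clauses that have an arc in $C$ leaves a satisfiable formula. This yields an assignment whose cost is at most the capacity of $C$.

Let $k\ge\opt(\Phi)$ be an integer, and put $\gamma=\lceil2\ln(8N^3)\rceil$ and $T=4\gamma^2$. We describe a \emph{phase}. It receives a set $U$ of $\nu\ge1$ indices and returns an arc set $C$ of capacity at most $48kT$, with a list of indices in $U$ that $C$ separates. With probability at least $1-1/(16N)$ the list has at least $\nu/16$ members.

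\emph{One phase.} Put $\lambda=24kT/\nu$. We maintain a set $A\subseteq U$, an arc set $C$ and a matrix $P\in\mathbb R^{U\times U}$ whose rows outside $A$ are zero. Initially $A=U$, $C=\emptyset$ and $P$ is the identity. Each of $T$ rounds has four steps.
\begin{enumerate}
\item Draw $g\in\{\pm1\}^U$ uniformly and compute $h=Pg$. For $i\in A$, set $(\epsilon_i,\ell_i)=(1,z_i)$ if $h_i\ge0$, and $(\epsilon_i,\ell_i)=(-1,\neg z_i)$ otherwise.
\item Form two networks by adding a source and a sink to the whole of $\Gamma$. In the first, for each $i\in A$, there are arcs of capacity $\lambda$ from the source to $\ell_i$ and from $\neg\ell_i$ to the sink. In the second, $\ell_i$ and $\neg\ell_i$ exchange roles. Compute a maximum flow and a minimum cut in each, and let $W_1,W_2$ be the sets of literals on the source sides. Add to $C$ the arcs of $\Gamma$ that leave $W_1$ and those that leave $W_2$. Let $R$ consist of the $i\in A$ for which $W_1$ or $W_2$ contains exactly one of $z_i,\neg z_i$. These indices are now separated, and we add them to the list.
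\item Decompose the first flow into paths and cycles. For $i,j\in A$, let $Q^0_{ij}$ be $1/\lambda$ times the flow on the paths whose first literal is $\ell_i$ and whose last literal is $\neg\ell_j$. All row and column sums are at most one. Increase entries greedily to obtain a doubly stochastic matrix $Q\ge Q^0$. This changes at most $2|A|$ entries.
\item Define a linear map $B$ on $\mathbb R^U$ by
\[
(Bw)_i=\tfrac12\Bigl(w_i-\sum_{j\in A}\epsilon_i\epsilon_jQ_{ij}w_j\Bigr)\quad\text{for }i\in A\setminus R,
\]
and $(Bw)_i=0$ otherwise. Replace $P$ by $BP$ and $A$ by $A\setminus R$.
\end{enumerate}
In statements about a single round, $A$ and $P$ denote their values at its start.

\emph{The cuts are cheap.} In either minimum cut, each $i\in A\setminus R$ has exactly one of its two added arcs cut. If $f$ is the flow value and $c$ is the capacity cut inside $\Gamma$, then
\begin{equation}\label{eq:cut}
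c+\lambda(|A|-|R|)\le f\le\lambda|A| .
\end{equation}
Hence $c\le\lambda|R|$, and the entries of $Q-Q^0$ sum to at most $|R|$. The sets $R$ of different rounds are disjoint, so the final $C$ has capacity at most $2\lambda\nu=48kT$.

\emph{The matrix shrinks.} Let $p_i$ be the rows of $P$, and put $q_i=\epsilon_ip_i$ and $\Psi=\sum_{i\in A}\|p_i\|_2^2$. The new row $i$ is either zero or $\epsilon_i\sum_jQ_{ij}(q_i-q_j)/2$. By convexity, the parallelogram law and double stochasticity, the new potential satisfies
\begin{equation}\label{eq:potential}
\Psi'\le\tfrac14\sum_{i,j}Q_{ij}\|q_i-q_j\|_2^2=\Psi-\tfrac14\sum_{i,j}Q_{ij}\|q_i+q_j\|_2^2 .
\end{equation}
Condition on the earlier rounds. Let $\mathcal E$ be the event that $\ip wg^2\le\gamma\|w\|_2^2$ for all vectors $w=p_i\pm p_j$, of which there are at most $2\nu^2$. Hoeffding's inequality shows that $\mathcal E$ fails with probability at most $4\nu^2\mathrm e^{-\gamma/2}\le1/(2\nu)$. Since $\ip{q_i+q_j}g=|h_i|+|h_j|$, on $\mathcal E$ the last sum in \eqref{eq:potential} is at least $2\|h\|_2^2/\gamma$. We have $\mathbb E\|h\|_2^2=\Psi$, and $\|h\|_2^2\le\nu\Psi$ always, so $\mathbb E[\mathbf 1_{\mathcal E}\|h\|_2^2]\ge\Psi/2$. It follows that
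\[
\mathbb E\Psi'\le\Bigl(1-\frac1{4\gamma}\Bigr)\Psi .
\]
After $T$ rounds $\mathbb E\Psi\le\nu\mathrm e^{-\gamma}\le1/(64N)$. Thus the final potential is at most $1/4$ with probability at least $1-1/(16N)$.

\emph{An optimal assignment barely moves.} Fix an optimal assignment, and let $s\in\{\pm1\}^U$ have $s_i=1$ exactly when $z_i$ is true. Write $s^A$ for $s$ with the entries outside $A$ set to zero. In a given round, $\sigma_i=\epsilon_is_i$ equals $1$ exactly when $\ell_i$ is true. Let $n_\pm$ count the $i\in A$ with $\sigma_i=\pm1$, and let $\mu_\pm$ be the sum of $Q_{ij}$ over the pairs with $\sigma_i=\sigma_j=\pm1$.

If $\sigma_i=\sigma_j=1$, a path from $\ell_i$ to $\neg\ell_j$ uses an arc from a true to a false literal. Hence
\[
\mu_+\le2k/\lambda+|R| .
\]
In the second network, the source and the true literals form a cut of capacity at most $2k+2\lambda n_+$. By \eqref{eq:cut}, this is at least $\lambda(n_++n_--|R|)$. Double stochasticity gives $\mu_+-\mu_-=\sum_{i,j}Q_{ij}(\sigma_i+\sigma_j)/2=n_+-n_-$, and therefore
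\[
\mu_--\mu_+=n_--n_+\le2k/\lambda+|R| .
\]
For $i\in A\setminus R$ we have $(Bs^A)_i-s_i=-\epsilon_i\sum_jQ_{ij}(\sigma_i+\sigma_j)/2$. Consequently
\[
\|Bs^A-s^{A\setminus R}\|_1\le\mu_++\mu_-\le6k/\lambda+3|R| .
\]
Every column of $B$ has $\ell_1$ norm at most one, so later rounds do not amplify these errors. Let $r$ be the number of listed indices. At the end of the phase,
\[
\|Ps-s^A\|_1\le6kT/\lambda+3r=\nu/4+3r,\qquad\|s^A\|_1=\nu-r .
\]
If the final potential is at most $1/4$, Cauchy--Schwarz gives $\|Ps\|_1\le\nu\sqrt\Psi\le\nu/2$. Then $\nu-r\le3\nu/4+3r$, that is, $r\ge\nu/16$.

\emph{All phases.} Start with all indices and run phases on those not yet listed. Abandon the run if a phase lists fewer than a sixteenth of its indices. A run has at most $N$ phases, and also $O(\log M)$ phases. If $k\ge\opt(\Phi)$, it finishes with probability at least $15/16$. The union of its arc sets then separates every index and has capacity $O(k\log^3M)$. We try every power of two $k$ up to twice the total weight and return the best assignment found, or an arbitrary one if every run is abandoned. One of these values satisfies $\opt(\Phi)\le k<2\opt(\Phi)$.

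\emph{Running time.} There are $O(\log^4M)$ rounds in all. After multiplication by $\nu$, the networks have $O(M)$ arcs with integer capacities $M^{O(1)}$. An integral maximum flow in such a network can be computed deterministically in time $M^{1+o(1)}$ \cite{chen,brand}. Dynamic trees \cite{st} give the endpoints and amounts of a decomposition into $O(M)$ paths in time $O(M\log M)$. Each $B$ therefore has $O(M)$ nonzero entries, all multiples of $1/(48kT)$. We store $P$ as the list of its factors. Computing $Pg$ exactly then takes $O(TM)$ operations on integers of $O(T\log M)$ bits. \qed

\paragraph{Theorem~\ref{thm:fast}.}
Set the isolated vertices aside. If fewer than three vertices remain, every order has work zero. Otherwise sample $\widetilde\Phi$, apply Lemma~\ref{lem:flows}, and output $\pi_y$ for the resulting pair $(X,Y)$. By Markov's inequality, $\opt(\widetilde\Phi)\le40KL^2\Lopt G$ with probability at least $9/10$. With probability at least $1-\frac1{10}-\frac1{10}-\frac1{16}>\frac12$ we therefore have
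\[
\Lam(\pi_y)\le\ip xy\le\frac{16}K\cdot O(\log^3n)\cdot40KL^2\Lopt G=O(\log^5n)\,\Lopt G .
\]
The work of an order can be evaluated in linear time, so we repeat $O(\log n)$ times and keep the best order. The time is $O(n+m^{1+o(1)}\log n)=O(n+m^{1+o(1)})$. The lister is correct for every order and takes time $O(n+m+\Lam(\pi))$ \cite{yu}. \qed

\section{Odd Cycle Transversals, Scaling and Hardness}\label{app:complexity}
For a pair of orientations, partition the vertices into
\[
V_0=\{v:x_v=0\},\qquad V_1=\{v:x_v>0,\ y_v=0\},\qquad S=\{v:x_vy_v>0\}.
\]
Every edge has a tail in each orientation. Hence $V_0$ and $V_1$ are independent, and $S$ is an odd cycle transversal.

\paragraph{Theorem~\ref{thm:oct}a.}
Let $H'=S_2(H)$. Subdividing twice preserves the parity of each cycle. A cycle through a subdivision vertex contains both ends of its path, so in a transversal such a vertex can be exchanged for one of these ends. Thus $\oct(H')=\oct(H)$, and transversals of $H'$ convert to transversals of $H$ that are no larger. Obtain $G$ by attaching $D$ leaves to every vertex of $H'$. It is triangle-free. Listing the leaves, then the subdivision vertices, then the rest shows that it is $2$-degenerate.

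\emph{Orders to transversals.} Given $\pi$, take a pair with $\ip xy=\Lam(\pi)$. Let $v\in S\cap V(H')$, and suppose that $j$ of its leaves have out-degree one in both orientations. These leaves contribute $j$ to $\ip xy$. Each of the other $D-j$ pendant edges leaves $v$ in at least one orientation, so $x_vy_v\ge x_v+y_v-1\ge D-j-1$. Together, $v$ and its leaves contribute at least $D-1$. The transversal $S\cap V(H')$ therefore has size at most $\Lam(\pi)/(D-1)$.

\emph{Transversals to orders.} Let $Z$ be a minimum transversal of $H$, and take a bipartition of $H'-Z$. Direct the pendant edges at $Z$ out of their leaves in both $X$ and $Y$. Orient the other edges in $X$ so that one side of the bipartition consists of sources and the other of sinks, and let $Y$ reverse these edges. Each leaf at $Z$ contributes one to $\ip xy$, each vertex of $Z$ at most $N^2$, and every other vertex zero. Proposition~\ref{prop:pairs} gives $\Lopt G\le(D+N^2)|Z|$. \qed

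\paragraph{Theorem~\ref{thm:oct}b.}
\emph{Construction.} Fix a reference orientation of $G$. For each edge $e=uv$, the graph $\widehat G$ has an independent set $C_e$ of $w_e=\min\{d(u),d(v)\}$ nodes. For any two distinct edges $e,f$ that meet at a vertex $v$, it has a \emph{connector}. If both edges leave $v$ or both enter $v$ in the reference orientation, the connector is one new node joined to all of $C_e\cup C_f$. Otherwise it consists of two new adjacent nodes, one joined to all of $C_e$ and the other to all of $C_f$.

Read the color $0$ on a node of $C_e$ as keeping the reference direction of $e$, and the color $1$ as reversing it. Given one colored node in $C_e$ and one in $C_f$, the coloring extends properly across the connector exactly when $e$ and $f$ then both leave $v$ or both enter $v$.

\emph{Transversals to orders.} Given a transversal $Z$, properly $2$-color $\widehat G-Z$ and let $F=\{e:C_e\subseteq Z\}$. Orient each $e\notin F$ by the color of one surviving node of $C_e$. Let $p_v$ and $q_v$ be the out-degree and in-degree of $v$ in this orientation of $G-F$. Every pair of an entering and a leaving edge at $v$ has a connector that meets $Z$, so
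\[
|Z|\ge\sum_{e\in F}w_e+\sum_vp_vq_v .
\]
On $G-F$, let $X$ be this orientation and $Y$ its reverse. In both, direct each edge of $F$ out of the same endpoint, one of smaller degree. If $t_v$ edges of $F$ leave $v$, then
\[
\ip xy=\sum_v(p_v+t_v)(q_v+t_v)\le\sum_vp_vq_v+\sum_vt_vd(v)=\sum_vp_vq_v+\sum_{e\in F}w_e\le|Z| .
\]
The order $\pi_y$ has work at most $|Z|$.

\emph{Orders to transversals.} Take an optimal pair with its partition $V_0,V_1,S$, and let $F$ be the set of edges inside $S$. Orient $G-F$ so that the vertices of $V_0$ are sinks and those of $V_1$ are sources, and define $p_v,q_v$ as before. An edge between $v\in S$ and $V_0$ leaves $v$ in $X$, and an edge between $v$ and $V_1$ leaves $v$ in $Y$. Thus $p_v\le x_v$ and $q_v\le y_v$ on $S$, while $p_vq_v=0$ elsewhere. So $\sum_vp_vq_v\le\Lopt G$.

Delete $C_e$ for every $e\in F$, and one connector node for each pair of an entering and a leaving edge. Color each remaining set $C_e$ by the direction of $e$. Every remaining connector or part of a connector is consistent with these colors or is attached to at most one remaining set $C_e$. What is left of $\widehat G$ is therefore bipartite.

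It remains to bound $\sum_{e\in F}w_e$. An edge inside $S$ adds two to $\sum_{v\in S}(x_v+y_v)$, and an edge with exactly one end in $S$ adds at least one. Hence
\[
\sum_{v\in S}d(v)\le\sum_{v\in S}(x_v+y_v)\le2\sum_{v\in S}x_vy_v=2\Lopt G .
\]
Following the charging argument of \cite{chiba}, bound $w_e$ by the degree of the earlier endpoint of $e$ in an order with forward degrees at most $\kappa$. This gives $\sum_{e\in F}w_e\le\kappa\sum_{v\in S}d(v)\le2\kappa\Lopt G$. In total we deleted at most $(2\kappa+1)\Lopt G$ nodes. \qed

\paragraph{Proposition~\ref{prop:blow}.}
An order of $G[k]$ in which every twin class is consecutive corresponds to an order of $G$. Its forward degrees are $k$ times larger and there are $k^2$ times as many edges, so its work is $k^3$ times larger. We show that any order can be brought into this form without increasing the work, by a symmetrization in the style of Zykov.

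Let $v_1,\dots,v_k$ be one class, in order of position. Their forward degrees satisfy $x_1\ge\dots\ge x_k$. Choose $i$ uniformly and move the whole class to the position of $v_i$. All its members now have forward degree $x_i$. Consider a neighbor $u$ of the class that originally preceded exactly $j$ twins, and write its original forward degree as $c+j$. Its new forward degree is $c+k\,\mathbf 1[i>k-j]$, which has mean $c+j$. Other forward degrees do not change. Since $\min$ is concave, the expected cost of an edge that avoids the class does not increase.

Now consider the $k$ edges between $u$ and the class. Their old cost is $\sum_i\min\{x_i,c+j\}$, and their expected new cost is $\sum_i\min\{x_i,c+k\,\mathbf 1[i>k-j]\}$. Put $z_i=\min\{\max\{x_i-c,0\},k\}$. For $0\le r\le k$ we have $\min\{x_i,c+r\}=\min\{x_i,c\}+\min\{z_i,r\}$. The $z_i$ are nonincreasing and lie in $[0,k]$, so
\[
\sum_{i>k-j}z_i\le\frac jk\sum_iz_i\le\sum_i\min\{z_i,j\} .
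\]
The expected cost of these edges therefore does not increase either.

One of the $k$ choices of $i$ is thus no worse than the original order, and we find it by trying all of them. Classes that were already consecutive remain so. Treating each class once completes the proof. \qed

\paragraph{Theorem~\ref{thm:hard}.}
In each case we derive a constant-factor approximation for Min UnCut on an arbitrary graph $H$, contradicting \cite{openai}. We may assume that $H$ is not bipartite and has no isolated vertices.

\emph{Part (a).} We use the usual degree reduction \cite{py}, with a grid in place of an expander. Replace a vertex $v$ of degree $d$ by nodes $r_{ij}$ and $c_{ij}$ for $1\le i,j\le d$. The \emph{links} of this gadget are the edges of the row paths $r_{i1}\cdots r_{id}$, the edges of the column paths $c_{1j}\cdots c_{dj}$, and the edges $r_{ij}c_{ij}$. Subdivide each link once, and attach the $j$th edge of $v$ to the \emph{terminal} $c_{1j}$. The resulting graph $H'$ has maximum degree at most three. A cut of $H$ extends to $H'$ with the same number of uncut edges: put all $r_{ij}$ and $c_{ij}$ on the side of $v$, and the subdivision nodes on the other side.

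Conversely, take a cut of $H'$. Call a link \emph{broken} if its ends lie on different sides. A broken link contains an uncut edge. If every row of the gadget of $v$ has a broken link, place $v$ arbitrarily. Otherwise some row $i$ lies on one side, and we place $v$ there. Each terminal $c_{1j}$ on the other side then has a broken link on the path $c_{1j}\cdots c_{ij}r_{ij}$, and these paths are disjoint. In both cases, the number of terminals opposite $v$ is at most the number of uncut edges in the gadget. An edge left uncut in $H$ is uncut in $H'$ or ends at such a terminal. The cut of $H$ is therefore no worse than that of $H'$.

The graph $S_2(H')$ is triangle-free and has maximum degree at most three. By \cite[Theorem~6]{mgh}, a $C$ approximation for its work gives a $C$ approximation for Min UnCut on $H'$, and hence on $H$.

\emph{Part (b).} Let $G_0=S_2(H)$ have $m_0$ edges, and put $k=m_0^{\lceil1/\varepsilon\rceil}$. The graph $G_0[k]$ is triangle-free, has polynomial size, and has $m=k^2m_0$ edges, so
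\[
m^{3/2-\varepsilon}\le k^3\,m_0^{3/2}k^{-2\varepsilon}\le k^3 .
\]
By Proposition~\ref{prop:blow}, an order of $G_0[k]$ that satisfies (b) gives an order of $G_0$ of work at most $C\beta(H)+C\le2C\beta(H)$. This in turn gives a cut of $H$ with at most $2C\beta(H)$ uncut edges.

Finally, these graphs have no isolated vertices, so $n\le2m$. On them, a $C$ approximation for $n+m+\Lam$ gives $\Lam(\pi)\le C\Lopt G+3Cm$. This implies (b) with the constant $3C$ and $\varepsilon=1/2$. \qed

\end{document}
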